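# A Counting Proof of the UCB-C Regret Bound in the Structured Bandit Setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a structured bandit, one hidden parameter determines the mean reward of every arm. Gupta, Chaudhari, Mukherjee, Joshi and Yağan showed that their UCB-C algorithm makes $O(\log T)$ expected pulls of each competitive sub-optimal arm and $O(1)$ expected pulls of each non-competitive arm. We give a short, self-contained proof. Probability enters once, in a union bound for the rounds in which the confidence set misses the true parameter. The rest is deterministic: a non-competitive arm that is still being pulled at a late stage can have all but one of its pulls charged to those rounds. No tail bound on pull counts is needed. The resulting finite-time bounds imply the original ones, and they hold for every exploration parameter $\alpha>2$, where the original proof needs $\alpha>3$.

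## 1 Introduction

### 1.1 Overview

When the mean rewards of $K$ arms are known functions of an unknown parameter $\theta^*$, samples from one arm can rule out another. The UCB-C algorithm of Gupta et al. (2018) keeps a confidence set for $\theta^*$ and runs UCB on the arms that are best somewhere in that set. Their main theorem says that an arm which can be ruled out from samples of the optimal arm contributes only a constant to the expected regret. Such arms are called *non-competitive*.

The difficulty is that the optimal arm must first be sampled often enough. The original proof estimates, for every $t$, the probability that this has not yet happened, and then sums over $t$. We show that this whole step can be replaced by a count along one sample path.

### 1.2 An Illustrative Example

Take three arms with means $\theta_1$, $\theta_2$ and $1-\theta_1$, where $\theta\in[0,1]^2$ and $\theta^*=(0.8,0.6)$. Arm 1 is optimal. Arm 3 can be best only if $\theta_1\le 1/2$, so a good estimate of Arm 1 rules it out.

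Suppose that Arm 3 is nevertheless pulled at a late time $t$, when all confidence intervals are correct. The intervals of Arms 1 and 3 must both still be wide, so each of these arms has been pulled $O(\log t)$ times. Arm 2 has therefore taken almost every round. But correct intervals allow only $O(\log t)$ pulls of Arm 2. So the intervals have already been wrong in more rounds than Arm 3 has been pulled, and the expected number of such rounds is bounded.

### 1.3 Main Contributions and Organization

1. **A short proof of the regret theorem.** We prove the following result, which for $\alpha>3$ is Theorem 1 of Gupta et al. (2018).

   **Theorem 1 (Expected Regret Scaling).** *Let $C(\theta^*)$ be the number of competitive arms, counting the optimal arm. For arbitrary mean reward functions and every $\alpha>2$, UCB-C satisfies*
   $$\mathbb E[Reg(T)]\le (C(\theta^*)-1)\cdot O(\log T)+(K-C(\theta^*))\cdot O(1).$$

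   Beyond the usual ingredients of the logarithmic bound for UCB, the proof needs one triangle inequality and one pigeonhole argument.

2. **No loss in the constants.** Our explicit bounds imply both finite-time bounds of Gupta et al. They also cover $\alpha=3$, the value used in that paper's simulations, at which its bound for non-competitive arms grows with $T$.

Sections 2–4 describe the model, earlier work and the algorithm. Section 5 states and discusses the bounds. The complete proof is in Appendices A and B.

## 2 Problem Formulation

There are $K\ge2$ arms, an arbitrary set $\Theta$, and known functions $\mu_1,\dots,\mu_K:\Theta\to\mathbb R$. The true parameter $\theta^*\in\Theta$ is unknown. The successive rewards of arm $k$ are i.i.d. copies of a variable $R_k$ with mean $\mu_k(\theta^*)$. They are sub-Gaussian with a known variance proxy $\sigma^2>0$:
$$\mathbb E\big[e^{\lambda(R_k-\mu_k(\theta^*))}\big]\le e^{\lambda^2\sigma^2/2}\qquad\text{for all }\lambda\in\mathbb R.$$

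As in Gupta et al. (2018), the optimal arm $k^*$ is unique (see Remark 1 for ties). Put $\Delta_k=\mu_{k^*}(\theta^*)-\mu_k(\theta^*)$ and $\Delta_{\min}=\min_{k\ne k^*}\Delta_k$. One arm is pulled per round, and $n_k(t)$ counts the pulls of arm $k$ in rounds $1,\dots,t$. The regret is
$$Reg(T)=\sum_{k\ne k^*}\Delta_k\,n_k(T).\tag{1}$$
Constants in $O(\cdot)$ may depend on the instance and on $\alpha$, but not on $T$.

## 3 Related Work

**The original analysis (Gupta et al., 2018).** After three concentration lemmas, that proof bounds the probability of pulling a non-competitive arm while $k^*$ is the most pulled arm (their Lemma 4). It then bounds the probability of pulling a heavily sampled sub-optimal arm (Lemma 5) and telescopes this into a bound on $\Pr(n_j(t)>t/K)$ (Lemma 6). That bound is summed over arms and rounds. The logarithmic bound is handled separately, by appeal to the analysis of UCB. Gupta et al. (2019) follow the same plan for correlated arms.

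**Bounded regret for UCB-S (Lattimore and Munos, 2014).** This is the closest earlier argument, and the simplest one we know. It treats a different algorithm, in the case where every sub-optimal arm is non-competitive. Our Lemma 1 is their Lemma 5 summed over rounds, and our Lemma 2(b) is a per-arm form of their Lemma 7. The threshold $t/K$ and the replacement of $\log T$ by the logarithm of a cutoff time also appear there. Their proof goes on to establish a tail bound for pull counts (their Lemma 6), take another union bound over arms, and sum the tails over time. Our Lemma 3 removes these three steps. Our Lemma 2(a) is the index comparison of Auer et al. (2002).

**Constant regret in linear bandits.** Hao et al. (2020) and Papini et al. (2021) use the following reasoning for LinUCB. If the confidence sets are correct, then sub-optimal pulls are rare, so optimal pulls eventually supply enough information to end exploration. Lemma 3 is a version of this idea that holds on every sample path, however often the confidence set fails. We have not seen this charging argument used for the present problem.

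**Other structured algorithms.** Tirinzoni et al. (2020) obtain bounded regret by phased elimination, and Jun and Zhang (2020) obtain it for finite hypothesis classes by tracking a pessimistic hypothesis. Both design new algorithms in order to get finer dependence on the instance.

## 4 The UCB-C Algorithm

Fix $\alpha>2$. Let $\hat\mu_k(t)$ be the average reward of arm $k$ after $t$ rounds, and put
$$r_k(t)=\sqrt{\frac{2\alpha\sigma^2\log t}{n_k(t)}}.$$
We use the usual convention that an arm with $n_k(t)=0$ has $\hat\mu_k(t)=0$ and $r_k(t)=\infty$. Round $t+1$ has three steps.

**Step 1: Form the confidence set.**
$$\hat\Theta_t=\{\theta\in\Theta:\ |\mu_k(\theta)-\hat\mu_k(t)|<r_k(t)\text{ for every arm }k\}.$$

**Step 2: Find the candidate arms.** Let $\mathcal C_t$ consist of the arms $k$ with $\mu_k(\theta)=\max_\ell\mu_\ell(\theta)$ for some $\theta\in\hat\Theta_t$. If $\hat\Theta_t$ is empty, let $\mathcal C_t$ contain all arms.

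**Step 3: Apply UCB.** Pull an arm of $\mathcal C_t$ that maximizes $\hat\mu_k(t)+r_k(t)$, breaking ties arbitrarily.

## 5 Regret Analysis and Insights

### 5.1 Competitive and Non-competitive Arms

**Definition 1 (Degree of Non-competitiveness).** For each arm $k$, let
$$\epsilon_k=\inf\Big\{|\mu_{k^*}(\theta)-\mu_{k^*}(\theta^*)|:\ \theta\in\Theta,\ \mu_k(\theta)=\max_\ell\mu_\ell(\theta)\Big\},$$
with $\inf\emptyset=\infty$. Arm $k$ is *non-competitive* if $\epsilon_k>0$, and *competitive* otherwise.

This is equivalent to Definitions 3 and 4 of Gupta et al. (2018). The statement of their Theorem 1 uses a more restrictive condition: for some $\epsilon>0$, one has $\mu_k(\theta)<\mu_{k^*}(\theta)$ whenever $|\mu_{k^*}(\theta)-\mu_{k^*}(\theta^*)|\le\epsilon$. That condition implies $\epsilon_k\ge\epsilon$, so our results cover both versions.

### 5.2 Upper Bounds on Regret

Write $L(t)=8\alpha\sigma^2\log t$. For a non-competitive arm $k$, put $\delta_k=\min\{\Delta_{\min},\epsilon_k\}>0$. Let $\tau_k\ge2$ be the smallest real number such that
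$$\frac{L(t)}{\delta_k^2}\le\frac{t}{2K}\qquad\text{for all real }t\ge\tau_k.\tag{2}$$
It is finite and does not depend on $T$.

**Theorem 2 (Expected Pulls of a Non-competitive Arm).** *For every non-competitive arm $k$ and every $T\ge1$,*
$$\mathbb E[n_k(T)]\le 1+\frac{8\alpha\sigma^2\log\tau_k}{\Delta_k^2}+\sum_{t=1}^T2Kt^{1-\alpha}.$$

**Theorem 3 (Expected Pulls of Any Sub-optimal Arm).** *For every sub-optimal arm $k$ and every $T\ge1$,*
$$\mathbb E[n_k(T)]\le 1+\frac{8\alpha\sigma^2\log T}{\Delta_k^2}+\sum_{t=1}^T2Kt^{1-\alpha}.$$

Since $\alpha>2$, the sum is at most $2K(\alpha-1)/(\alpha-2)$. Theorem 1 follows from (1), using Theorem 2 for the $K-C(\theta^*)$ non-competitive arms and Theorem 3 for the other $C(\theta^*)-1$ sub-optimal arms.

**Remark 1 (Ties).** If several arms are optimal, they are all competitive, so $C(\theta^*)\ge2$ and Theorem 1 asserts only $O(\log T)$ regret. This follows from Theorem 3, whose proof does not use uniqueness of $k^*$.

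### 5.3 Proof Sketch

**Definition 2 (Good and Bad Rounds).** Round $t+1$ is *good* if $t\ge2$ and $\theta^*\in\hat\Theta_t$, and *bad* otherwise. Let $B(T)$ be the number of bad rounds among $1,\dots,T$.

**i) Bad rounds are few.** A union bound shows that $\mathbb E[B(T)]$ is bounded (Lemma 1).

**ii) In a good round, a sub-optimal pull needs wide intervals.** The pulled arm has $O(\log t)$ samples. If it is non-competitive, so does $k^*$ (Lemma 2).

**iii) Bad rounds pay for late pulls.** If a non-competitive arm $k$ is pulled in a late good round, then the most pulled arm is sub-optimal. That arm has had at least as many pulls in bad rounds as $k$ has had in all earlier rounds (Lemma 3).

Both theorems follow by looking at the last good round in which $k$ is pulled.

### 5.4 Discussion on Regret Bounds

**Recovering the original constants.** For a non-competitive arm, Theorem 2 of Gupta et al. (2018) gives the bound
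$$Kt_0+\sum_{t=1}^T2Kt^{1-\alpha}+6K^3\sum_{t=Kt_0}^T(t/K)^{2-\alpha},\tag{3}$$
where $t_0$ is the first $t\ge2$ that satisfies the inequality in (2). For $t\ge2t_0\ge4$ we have
$$\frac{\log t}{t}\le\frac{\log(2t_0)}{2t_0}\le\frac{\log t_0}{t_0},$$
so $\tau_k\le2t_0$. By (2),
$$1+\frac{L(\tau_k)}{\Delta_k^2}\le1+\frac{\tau_k}{2K}\le1+\frac{t_0}{K}\le t_0.$$
Thus our Theorem 2 gives (3) with $t_0$ in place of $Kt_0$ and without the last term. Our Theorem 3 is their Theorem 3 with the additive constant $2\alpha/(\alpha-2)$ reduced to $1$.

**Why $\alpha>2$ suffices.** The proofs of Gupta et al. and of Lattimore and Munos sum the failure probabilities $t^{1-\alpha}$ twice. The first sum gives a tail bound of order $t^{2-\alpha}$, and the second converges only for $\alpha>3$. Our bound for an arm charges each bad round at most once, so there is only one sum.

## 6 Concluding Remarks

The regret theorem for UCB-C reduces to a deterministic inequality between pull counts and the number of bad rounds. The selection rule in Step 3 enters only through Lemma 2(a), and the reward distributions enter only through Lemma 1. The proof therefore applies to any rule that selects from $\mathcal C_t$ and satisfies Lemma 2(a). Randomized rules such as Thompson sampling would need a wider notion of bad round, and we do not treat them here.

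## Appendix A. A Bound Valid for Any Selection Rule

The only result we quote is the following (see Lattimore and Szepesvári, 2020, Chapter 5).

**Fact 1 (Hoeffding's inequality).** *If $\bar Z$ is the average of $m$ i.i.d. sub-Gaussian variables with mean $\mu$ and variance proxy $\sigma^2$, then $\Pr(|\bar Z-\mu|\ge x)\le2e^{-mx^2/(2\sigma^2)}$ for all $x\ge0$.*

**Lemma 1.** $\ \mathbb E[B(T)]\le\sum_{t=1}^T2Kt^{1-\alpha}$.

*Proof.* Draw each arm's reward sequence in advance. If $t\ge2$ and round $t+1$ is bad, then for some arm $j$ and some $m\in\{1,\dots,t\}$, the average of the first $m$ rewards of $j$ differs from $\mu_j(\theta^*)$ by at least $\sqrt{2\alpha\sigma^2\log t/m}$. By Fact 1, each of these $Kt$ events has probability at most $2t^{-\alpha}$. So round $t+1$ is bad with probability at most $2Kt^{1-\alpha}$. The term $t=1$ of the sum covers rounds 1 and 2. ∎

## Appendix B. Proof for the UCB-C Algorithm

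Both lemmas below hold on every sample path. For $t\ge2$, any arm $j$ and any real $x>0$, the definitions give
$$x<2r_j(t)\iff n_j(t)<L(t)/x^2.\tag{4}$$
Both sides are true when $n_j(t)=0$.

**Lemma 2.** *Suppose that a sub-optimal arm $k$ is pulled in a good round $t+1$. Then:*

*(a) $n_k(t)<L(t)/\Delta_k^2$;*

*(b) if $k$ is non-competitive, also $n_{k^*}(t)<L(t)/\epsilon_k^2$.*

*Proof.* (a) We may assume $n_k(t)>0$. Since $\theta^*\in\hat\Theta_t$, we have $k^*\in\mathcal C_t$, and so
$$\mu_{k^*}(\theta^*)<\hat\mu_{k^*}(t)+r_{k^*}(t)\le\hat\mu_k(t)+r_k(t)<\mu_k(\theta^*)+2r_k(t).$$
Hence $\Delta_k<2r_k(t)$, and (4) applies.

(b) Since $\hat\Theta_t$ is nonempty and $k\in\mathcal C_t$, arm $k$ is best at some $\theta\in\hat\Theta_t$. Both $\mu_{k^*}(\theta)$ and $\mu_{k^*}(\theta^*)$ are at distance less than $r_{k^*}(t)$ from $\hat\mu_{k^*}(t)$. Hence $\epsilon_k\le|\mu_{k^*}(\theta)-\mu_{k^*}(\theta^*)|<2r_{k^*}(t)$, and (4) applies. ∎

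**Lemma 3.** *If a non-competitive arm $k$ is pulled in a good round $t+1$ with $t\ge\tau_k$, then $n_k(t)\le B(t)$.*

*Proof.* Put $u=t/(2K)$. Lemma 2 and (2) give $n_k(t)<u$ and $n_{k^*}(t)<u$. A most pulled arm $j$ has $n_j(t)\ge t/K=2u$, so $j\ne k^*$.

For each integer $m\in[u,2u)$, there is a round $s+1\le t$ in which $j$ is pulled with $n_j(s)=m$. This round is bad, since otherwise Lemma 2(a) would give
$$m<L(s)/\Delta_j^2\le L(t)/\delta_k^2\le u.$$
The interval $[u,2u)$ contains at least $\lfloor u\rfloor$ integers, and they give distinct rounds. Thus $B(t)\ge\lfloor u\rfloor\ge n_k(t)$. ∎

**Proof of Theorems 2 and 3.** By Lemma 1, it suffices to prove both bounds on every sample path, with $B(T)$ in place of the sum.

If arm $k$ is pulled in no good round up to $T$, then $n_k(T)\le B(T)$ and we are done. Otherwise let $t+1\le T$ be the last such round. The remaining pulls of $k$ up to $T$ occur in bad rounds, so
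$$n_k(T)\le1+\big(n_k(t)-B(t)\big)+B(T).$$
By Lemma 2(a), the term in parentheses is less than $L(t)/\Delta_k^2$. This proves Theorem 3, since $t<T$. It also proves Theorem 2 when $t<\tau_k$. When $k$ is non-competitive and $t\ge\tau_k$, the term in parentheses is at most $0$ by Lemma 3, which completes the proof of Theorem 2. ∎
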